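# Scheduling Flows of Unknown Size under Endpoint Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pa, Rajaraman and Stalfa showed that splittable flows can be scheduled online with maximum response time $O(1/\varepsilon)$ times the optimum, if every endpoint has $1+\varepsilon$ times its capacity. Their algorithm reads the demand of each flow. We determine how much capacity is needed when a demand is learned only on completion, in the standard model where rates may be changed whenever a flow completes.

Suppose the nodes are divided into known classes, and a graph or hypergraph $H$ specifies which classes a flow may join. The augmentation threshold for a competitive ratio independent of the network size is exactly the integrality gap of vertex cover on $H$-colorable hypergraphs. Above this value, a deterministic algorithm based on stable matchings has a constant ratio. Below it, no deterministic or randomized algorithm does. For a graph $H$ with fractional chromatic number $\chi_f(H)$, the threshold is $2-2/\chi_f(H)$. In particular, augmentation $1+\varepsilon$ gives ratio $4/\varepsilon+1$ on a bipartite switch. The threshold is $2$ for flows between arbitrary pairs of nodes, and $k$ for flows on arbitrary sets of $k$ nodes.

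## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), requests arrive over time at a set of capacitated nodes. Each request has a demand, and serving it consumes capacity at all of its endpoints at once. We consider splittable requests and seek to minimize the maximum response time, which is the longest that any request spends in the system.

Pa, Rajaraman and Stalfa [19] proved that no deterministic online algorithm has a constant competitive ratio without extra capacity. They also showed that very little extra capacity is needed. With augmentation $1+\varepsilon$, their Proportional Allocation algorithm has maximum response time at most $\lceil \mathrm{Opt}/\varepsilon\rceil$. As they observe, this guarantee is indifferent to the shape of the requests, and holds even when a request uses an arbitrary set of nodes.

Proportional Allocation sets the rate of a request in proportion to its demand. A network scheduler often does not have this information [8]. On a single node it does not need it, since FIFO is optimal. This leads to the question of this paper: *how much extra capacity makes up for not knowing the demands?* An algorithm that learns a demand only when the request completes is called *non-clairvoyant*.

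### 1.1 Overview of Results & Techniques

The answer depends on the shape of the requests, which we describe by a *pattern* $H$. This is a hypergraph whose vertices are classes of nodes and whose edges are the combinations of classes that a request may use. Classes may be arbitrarily large. For example, a switch has two classes, senders and receivers, and its pattern is a single edge.

Let $\tau$ and $\tau^*$ denote the vertex cover number and the fractional vertex cover number. Define
$$\rho(H)=\sup\{\tau(G)/\tau^*(G): G \text{ is an $H$-colorable hypergraph}\}.$$
Formal definitions are in Section 2. We show that $\rho(H)$ is the augmentation threshold for every pattern.

**Lower bound below the threshold.** The first result holds even when every request could be completed in the round of its release.

**Theorem 1.** *Let $H$ be a pattern and let $\gamma<\rho(H)$. Every non-clairvoyant algorithm with augmentation $\gamma$, deterministic or randomized, has unbounded expected maximum response time on $H$-instances with unit capacities and $\mathrm{Opt}=1$. If $H$ is a graph and the algorithm is deterministic, its competitive ratio on $n$ nodes is $\Omega(\sqrt{\log n})$, where the constant depends on $H$ and $\gamma$.*

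**Upper bounds above the threshold.** Our algorithm, Stable Batching, allows arbitrary demands and capacities. It does not need to know $\mathrm{Opt}$.

**Theorem 2.** *Let $H$ be a pattern and let $0<\varepsilon\le1$. With augmentation $\rho(H)+\varepsilon$, the deterministic non-clairvoyant algorithm Stable Batching has the following competitive ratio on $H$-instances:*

*(a) at most $4/\varepsilon+1$ if $H$ is the pattern of a switch, where $\rho(H)=1$;*

*(b) $O_H(1/\varepsilon)$ if $H$ is a graph, where $\rho(H)=2-2/\chi_f(H)$;*

*(c) $O(k^3|V(H)|/\varepsilon^2)$ if the edges of $H$ have at most $k$ vertices.*

On a switch, then, the guarantee of Proportional Allocation can be matched up to a factor of four without seeing any demand. Three mutually communicating classes already need a third more capacity. Table 1 lists further cases.

| Requests | Demands | Threshold | Ratio at threshold $+\,\varepsilon$ | Source |
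|---|---|---|---|---|
| arbitrary sets of nodes | known | $1$ | $1/\varepsilon+1$ | [19] |
| sender to receiver | unknown | $1$ | $4/\varepsilon+1$ | ∗ |
| pairs from distinct classes, $q$ classes | unknown | $2-2/q$ | $4q/\varepsilon+1$ | ∗ |
| graph pattern $H$ | unknown | $2-2/\chi_f(H)$ | $O_H(1/\varepsilon)$ | ∗ |
| arbitrary pairs | unknown | $2$ | $4/\varepsilon+1$ | ∗ |
| one node from each of $k\ge2$ classes | unknown | $k/2$ | $O(k^4/\varepsilon^2)$ | ∗ |
| arbitrary sets of at most $k$ nodes | unknown | $k$ | $2k/\varepsilon+1$ | ∗ |

*Table 1: Augmentation thresholds for maximum response time with splittable requests. The symbol ∗ marks results of this paper.*

**Networks of bounded degree.** The thresholds concern ratios that do not depend on the network. If each node belongs to at most $\Delta$ of the node sets used by requests, then augmentation $1+\varepsilon$ gives ratio $O(\Delta/\varepsilon^2)$, whatever the pattern (Lemma 4.6). So the networks in Theorem 1 have to grow.

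**Techniques.** If all nodes favor old requests, a request may have to wait for a whole backlog at each endpoint in turn. Stable Batching makes the endpoints disagree on purpose. On a switch, senders favor the oldest requests of a batch, receivers favor the newest, and the rates form a stable allocation for these preferences. The release times that can delay a request at its sender and at its receiver then cover the batch only once. For a general pattern, we obtain suitable preferences from a random vertex cover.

For the lower bound, the adversary hides a few nodes among many decoys. In each short phase it selects a vertex cover of the hidden nodes, and the hidden nodes outside that cover receive almost no service. Over time, the service they receive approximates a fractional cover. To finish the requests of any one round, however, the algorithm must pay for an integral cover. Kneser graphs and Ramsey's theorem let us force the full gap between the two.

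### 1.2 Related work

Response time objectives for flows with endpoint constraints were studied by Dinitz and Moseley [7], by Jahanjou, Rajaraman and Stalfa [16], and in [19]. The last paper analyzes FIFO for unit demands and capacities, with augmentation at least three. We know of no earlier bound for maximum response time with unknown demands in this model.

Non-clairvoyant scheduling goes back to [18, 20], as does the idea of hiding long jobs among short ones. Im, Kulkarni and Munagala [13] study it under general packing constraints, where they prove superconstant lower bounds for makespan and for the speed needed for total flow time. The closest recent work is by Jäger, Lindermayr and Zondervan [14, 15]. For total weighted flow time, they give constant-competitive non-clairvoyant algorithms on graphs with speed $4+\varepsilon$, later improved to $2+\varepsilon$. They need speed $(1+\varepsilon)k$ when a job uses $k$ resources. Their objective differs from ours, and neither set of results implies the other. Non-clairvoyant maximum flow time is studied for precedence-constrained jobs in [1].

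Ordering the two sides of a bipartite graph oppositely and taking stable matchings [10] is the device behind Galvin's theorem on list edge coloring [11]. Stable matchings have also been used to emulate output-queued switches with speedup two [6] and to schedule coflows offline [5]. Fractional stable matchings in hypergraphs exist by work of Aharoni and Fleiner [2], which Biró and Fleiner [4] extended to capacities.

The values of $\rho(H)$ that we use are known. Singh [21] determined the integrality gap of vertex cover for every graph. For $k$-partite hypergraphs, Lovász proved the upper bound $k/2$, and Aharoni, Holzman and Krivelevich [3] proved it tight. Converting an integrality gap into a distribution over integral solutions is a standard step [12]. Our Ramsey construction is a variant of the shift graphs of Erdős and Hajnal [9].

## 2 Model

There are $n$ nodes, and node $v$ has capacity $c_v>0$. Each of finitely many requests $j$ has a nonempty node set $e_j$, a real demand $d_j>0$, and an integer release time $r_j\ge0$. *Round* $r$ is the time interval $[r,r+1)$. A schedule with *augmentation* $\gamma$ gives rates $x_j(t)\ge0$ to the pending requests, subject to
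$$\sum_{j:\,v\in e_j}x_j(t)\le\gamma c_v\qquad\text{for all } v \text{ and } t.$$
Let $C_j$ be the first integer time by which $j$ has received service $d_j$. The *response time* of $j$ is $C_j-r_j\ge 1$. We write $\mathrm{Opt}$ for the least maximum response time of an offline schedule with $\gamma=1$. Averaging the rates over each round gives the splittable model of [19].

A *non-clairvoyant* algorithm learns $e_j$ at time $r_j$, and is notified at the moment $j$ has received its demand. At each release or notification it chooses the rates, possibly varying with time, that it will use until the next one. As usual in non-clairvoyant scheduling, it may therefore reassign capacity in the middle of a round. Randomized algorithms are evaluated in expectation on an instance fixed in advance.

A *pattern* $H$ is a finite hypergraph with at least one edge and no empty edge. An *$H$-coloring* of a hypergraph $G$ is a map $h:V(G)\to V(H)$ that sends every edge of $G$ bijectively onto an edge of $H$. An *$H$-instance* is an instance together with an $H$-coloring of the hypergraph formed by the sets $e_j$. The algorithm knows the *class* $h(v)$ of each node. Its competitive ratio is the supremum of $\mathrm{Alg}/\mathrm{Opt}$ over $H$-instances of all sizes.

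A *cover* of $G$ is a set of vertices that meets every edge. A *fractional cover* is a function $\psi:V(G)\to[0,1]$ whose sum over every edge is at least $1$. Their minimum sizes are $\tau(G)$ and $\tau^*(G)$. The supremum defining $\rho(H)$ is over finite $G$ with at least one edge. If edges have at most $k$ vertices, then $\rho(H)\le k$, because the vertices with $\psi\ge1/k$ form a cover.

**Lemma 2.1.** *Let $G$ be $H$-colorable, let $\psi$ be a fractional cover of $G$, and let $\lambda\ge0$ be vertex weights. Then $G$ has a cover of weight at most $\rho(H)\sum_u\lambda(u)\psi(u)$.*

*Proof.* By scaling and continuity we may assume that the weights are positive integers. Replace each vertex $u$ by $\lambda(u)$ copies, and each edge by all choices of one copy of each of its vertices. The result is $H$-colorable and has a fractional cover of size $\sum_u\lambda(u)\psi(u)$. Take a minimum cover of it. The vertices of $G$ all of whose copies are chosen form the required cover. ∎

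Singh [21, Theorem 2.1] proved that for a graph $G$ with at least one edge, the largest ratio of minimum cover weight to minimum fractional cover weight, over all nonnegative weights, is $2-2/\chi_f(G)$. If $H$ is a graph, then $H$ is $H$-colorable, and every $H$-colorable $G$ has $\chi_f(G)\le\chi_f(H)$. Together with Lemma 2.1, this gives
$$\rho(H)=2-2/\chi_f(H)\qquad\text{for every graph pattern } H. \tag{1}$$

## 3 Lower Bound below the Threshold

In this section we prove Theorem 1. We first give an adversary that turns a schedule into a family of covers. We then choose the hypergraph on which it operates, and finally treat randomized algorithms.

### 3.1 The Adversary

The construction takes an $H$-colorable hypergraph $\Gamma$ with vertex set $X$, a sequence $U_1,\dots,U_P$ of covers of $\Gamma$, an integer horizon $T\ge1$, and a number $\delta\in(0,1)$. Let $\phi(x)$ be the fraction of indices $t$ with $x\in U_t$, and let $\Lambda=\lceil\gamma T|X|\rceil+1$.

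For each $x\in X$ we create a *group* of $\Lambda^P$ unit capacity nodes, all in the class of $x$. In each round $r=0,\dots,T-1$, for every edge of $\Gamma$, one request is released on every choice of one node from each group of that edge. Let $m$ be the total number of requests, and let $\eta=\delta/m$.

A released request is *live* until the adversary *cuts* it. If it has received service $y$ when it is cut, its demand is set to $\eta(\lfloor y/\eta\rfloor+1)$. This exceeds $y$ by a positive amount that is at most $\eta$. The *live service* of a node is the service given to requests on that node while they are live. A node *exhausts* round $r$ when its live service on requests released in round $r$ reaches $1-\delta$.

> **Input Sequence 1: Hiding Adversary**
>
> Initially all nodes are *active*. Divide $[0,T]$ into $P$ equal phases. For $t=1,\dots,P$:
>
> 1. At the start of phase $t$, in each group $x\in U_t$, deactivate all but $\Lambda^{P-t}$ of the active nodes.
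> 2. At the end of phase $t$, in each group $x\notin U_t$, deactivate all but the $\Lambda^{P-t}$ active nodes with the least live service in this phase.
>
> Throughout, cut a live request as soon as one of its nodes is inactive or has exhausted its round. At time $T$, cut all remaining live requests. Resolve all choices and ties by a fixed order of the nodes.

The demands set in this way are consistent with everything the algorithm has observed. A deterministic algorithm therefore behaves identically when they are fixed in advance.

**Lemma 3.1.** *Whatever rates are chosen with augmentation $\gamma$, the resulting instance places demand at most $1$ on each node in each round, so $\mathrm{Opt}=1$. Moreover, there are sets $D_0,\dots,D_{T-1}\subseteq X$ such that:*

*(i) each $x\in X$ belongs to at most $(\gamma\phi(x)T+1)/(1-\delta)$ of them;*

*(ii) if the schedule has maximum response time $R\le T$, then $D_0,\dots,D_{T-R}$ are covers of $\Gamma$.*

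*Proof.* A node has live service at most $1-\delta$ on the requests of any one round. Cutting adds at most $m\eta=\delta$ to their total demand. This proves the first claim.

By induction, every group has $\Lambda^{P-t}$ active nodes after phase $t$. During phase $t$, every live request contains an active node from a group in the cover $U_t$. There are at most $|X|\Lambda^{P-t}$ such nodes. Hence the total service given to live requests in this phase is at most $|X|\Lambda^{P-t}\gamma T/P$.

Consider a group $x\notin U_t$. A request contains at most one node of this group. At the end of the phase, $(\Lambda-1)\Lambda^{P-t}$ of its nodes are deactivated, and each has at least as much live service in the phase as any node that is kept. So a kept node has live service at most
$$\frac{|X|\Lambda^{P-t}\gamma T/P}{(\Lambda-1)\Lambda^{P-t}}\le\frac1P$$
in the phase.

Let $v_x$ be the one node of group $x$ that is active at the end. Its live service is at most $\gamma T/P$ in each phase with $x\in U_t$, and at most $1/P$ in every other phase. The total is at most $\gamma\phi(x)T+1$. Define
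$$D_r=\{x: v_x\text{ exhausts round } r \text{ by time } T\}.$$
Each exhausted round accounts for live service $1-\delta$, which proves (i).

Suppose that $D_r$ misses an edge $f$ of $\Gamma$. Then the round $r$ request on $\{v_x:x\in f\}$ is cut only at time $T$, and it completes later. Its response time exceeds $T-r$, so $r>T-R$. This proves (ii). ∎

### 3.2 Graph Patterns

The Kneser graph $KG(P,a)$ has the $a$-subsets of $[P]=\{1,\dots,P\}$ as its vertices, and two subsets are adjacent if they are disjoint. Lovász [17] proved that its chromatic number is $P-2a+2$ whenever $P\ge2a\ge2$.

**Lemma 3.2.** *Let $H$ be a graph and let $\gamma<\rho(H)$. There is a $\beta>0$ such that, for every $T$, the adversary can force maximum response time at least $\beta T-3$ using $2^{O(T^2)}$ nodes.*

*Proof.* Write $\rho=\rho(H)$. Choose an integer $b\ge2$ such that
$$\beta:=1-\frac{\gamma}{\rho}\cdot\frac{b+1}{b-1}>0.$$
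Let $\delta=1/b$, $s=T|E(H)|$, $P=2bs$ and $a=(b-1)s$. Then $KG(P,a)$ has chromatic number $2s+2$.

The vertices of $\Gamma$ are the pairs $(u,S)$, where $u\in V(H)$ and $S$ is an $a$-subset of $[P]$. We join $(u,S)$ and $(u',S')$ when $uu'\in E(H)$ and $S\cap S'=\emptyset$. The first coordinate is an $H$-coloring. The sets $U_t=\{(u,S):t\notin S\}$ are covers, and $\phi=(b+1)/(2b)$ at every vertex. Since $P=O(T)$ and $|X|\le|V(H)|2^P$, the number of nodes is $|X|\Lambda^P=2^{O(T^2)}$.

Let $R$ be the maximum response time. We may assume $R\le T$. Put $Q=T-R+1$, so that $D_r$ is a cover for all $r<Q$. Define $I_r(S)=\{u:(u,S)\notin D_r\}$.

We claim that for some $S$, the sets $I_0(S),\dots,I_{Q-1}(S)$ are all independent in $H$. Otherwise, color each $S$ by a pair $(r,uu')$ such that $r<Q$ and $I_r(S)$ contains the edge $uu'$. This uses at most $s$ colors, so two disjoint sets $S$ and $S'$ get the same color $(r,uu')$. Then $D_r$ misses the edge between $(u,S)$ and $(u',S')$, a contradiction.

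Fix such an $S$. Some vertex $u$ lies in at most $Q/\chi_f(H)$ of these $Q$ independent sets, since otherwise they would yield a fractional coloring of weight less than $\chi_f(H)$. By (1), the vertex $(u,S)$ lies in at least $Q\rho/2$ of the sets $D_r$. Lemma 3.1(i) gives
$$\frac{Q\rho}{2}\le\frac{b}{b-1}\left(\gamma\,\frac{b+1}{2b}\,T+1\right).$$
Hence $Q\le(1-\beta)T+4$, that is, $R\ge\beta T-3$. ∎

### 3.3 General Patterns

**Lemma 3.3.** *Let $H$ be any pattern and let $\gamma<\rho(H)$. The adversary can force an arbitrarily large maximum response time.*

*Proof.* Choose an $H$-colorable $G$ with $\tau>\gamma\tau^*$, where $\tau=\tau(G)$ and $\tau^*=\tau^*(G)$. Let $g=|V(G)|$. Write a rational optimal fractional cover as $\psi(u)=w_u/M$ with integers $0\le w_u\le M$, and let $W=\sum_uw_u$. Choose $\delta\in(0,1)$ such that
$$\beta:=1-\frac{\gamma(\tau^*+g\delta)}{(1-\delta)\tau}>0.$$
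Let $\ell\ge2W/\delta$ be a multiple of $M$, and fix any $T$. By Ramsey's theorem there is an $N$ with the following property: for every coloring of the $\ell$-subsets of $[N]$ with $2^{gT}$ colors, some set of size $\ell+W$ has all its $\ell$-subsets of one color.

*The hypergraph.* The vertices of $\Gamma$ are the pairs $(u,S)$, where $u\in V(G)$ and $S$ is an $\ell$-subset of $[N]$. List each edge of $G$ in a fixed order $u_1,\dots,u_s$, and define offsets $o_i=w_{u_1}+\dots+w_{u_{i-1}}$. Thus $0=o_1\le\dots\le o_s\le W$. For each such edge and each sequence $y_1<\dots<y_{\ell+W}$ in $[N]$, the hypergraph $\Gamma$ has the edge
$$\{(u_i,S_i):1\le i\le s\},\qquad S_i=\{y_{o_i+1},\dots,y_{o_i+\ell}\}. \tag{2}$$
Giving $(u,S)$ the class of $u$ defines an $H$-coloring.

*The covers.* There is one phase for each linear order $\pi$ of $[N]$. Let $\mathrm{pos}_\pi(S)=p$ if the element of $S$ that comes first in $\pi$ is the $p$-th smallest element of $S$. Put $(u,S)$ into $U_\pi$ when $p=\mathrm{pos}_\pi(S)$ satisfies
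$$p\le W,\qquad\text{or}\qquad p>\ell-W,\qquad\text{or}\qquad (p\bmod M)<w_u.$$
For a uniformly random $\pi$, the position is uniform on $[\ell]$. Therefore $\phi(u,S)\le\psi(u)+2W/\ell\le\psi(u)+\delta$.

To see that $U_\pi$ meets the edge (2), let $y_p$ be the element of $S_1\cup\dots\cup S_s=\{y_1,\dots,y_{o_s+\ell}\}$ that comes first in $\pi$. There are three cases.

- If $p\le W$, then $\mathrm{pos}_\pi(S_1)=p\le W$.
- If $p>\ell$, then $\mathrm{pos}_\pi(S_s)=p-o_s>\ell-W$.
- Otherwise $y_p$ belongs to every $S_i$, and $\mathrm{pos}_\pi(S_i)=p-o_i$. Since $\sum_iw_{u_i}\ge M$, some $i$ satisfies $o_i\le(p\bmod M)<o_i+w_{u_i}$. For this $i$ we have $((p-o_i)\bmod M)<w_{u_i}$.

In each case a vertex of the edge lies in $U_\pi$.

*The bound.* Run the adversary, and suppose that the maximum response time is $R\le T$. Color each $\ell$-set $S$ by $\{(u,r):(u,S)\in D_r\}$. Let $Y$ be a set of size $\ell+W$ whose $\ell$-subsets share one color. Then $D'_r=\{u:(u,S)\in D_r\}$ is the same for all $\ell$-sets $S\subseteq Y$.

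For $r\le T-R$, the set $D_r$ meets every edge (2) built from $Y$, so $D'_r$ is a cover of $G$. Applying Lemma 3.1(i) to the vertices $(u,S)$ for one fixed $S\subseteq Y$ gives
$$(T-R+1)\,\tau\le\sum_r|D'_r|\le\frac{\gamma(\tau^*+g\delta)T+g}{1-\delta}.$$
Hence $R\ge\beta T-g/(1-\delta)$. This also holds if $R>T$. Since $\beta$, $g$ and $\delta$ do not depend on $T$, the lemma follows. ∎

### 3.4 Randomized Algorithms

The adversary above reacts to the schedule. To remove this dependence, we take so many random copies of its network that one of them is likely to behave exactly as the adversary would.

**Lemma 3.4.** *Suppose that, for fixed parameters, the adversary forces maximum response time greater than $R$ whatever rates are chosen. Then every randomized non-clairvoyant algorithm with augmentation $\gamma$ has expected maximum response time at least $R/2$ on some $H$-instance with unit capacities and $\mathrm{Opt}=1$.*

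*Proof.* Let $\mathcal I$ be the finite set of demand vectors for the adversary's requests in which all demands are positive multiples of $\eta$, and each node receives demand at most $1$ in each round. The adversary always produces a member of $\mathcal I$. Take $|\mathcal I|$ disjoint copies of its nodes and requests, and give each copy an independent uniform vector from $\mathcal I$. Every outcome has $\mathrm{Opt}=1$. By averaging, it suffices to show that each deterministic algorithm has maximum response time at most $R$ with probability at most $1/2$.

A *query* occurs whenever the service of a request reaches a new positive multiple of $\eta$. Its *answer* is whether the request completes. We process simultaneous queries in a fixed order. The number of queries is bounded, and each query is determined by the earlier answers. Conditioned on those answers, the vector of copy $c$ is uniform among the $N_c$ members of $\mathcal I$ that agree with the answers in that copy.

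Simulate the adversary on each copy, using the rates that the algorithm gives to that copy. Call the copy *faithful* as long as all its answers are the ones the adversary would have given. Define
$$Z=\prod_{c\text{ faithful}}\left(1-\frac1{N_c}\right).$$
Consider a query in a faithful copy $c$, and suppose that $N'$ of its $N_c$ vectors give the adversary's answer. We have $N'\ge1$, because the adversary could continue from this point and produce a member of $\mathcal I$. The expected factor of $c$ after the query is
$$\frac{N'}{N_c}\left(1-\frac1{N'}\right)+\left(1-\frac{N'}{N_c}\right)=1-\frac1{N_c}.$$
So $Z$ is a nonnegative martingale. Its initial value is $(1-1/|\mathcal I|)^{|\mathcal I|}\le1/2$. If the maximum response time is at most $R$, then no copy is faithful at the end, and the final value of $Z$ is $1$. This event therefore has probability at most $1/2$. ∎

Lemmas 3.3 and 3.4 prove the first claim of Theorem 1. Lemma 3.2 proves the second, on taking $T=\Theta(\sqrt{\log n})$ and adding unused nodes.

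## 4 Upper Bounds for Maximum Response Time

Throughout this section, $F=\mathrm{Opt}$. As in [16, 19], requests that arrive while one batch is being served are held for the next. Let $t_{-1}=-1$ and $t_0=0$. Batch $b\ge0$ consists of the requests with $t_{b-1}<r_j\le t_b$, and its *span* is $T_b=t_b-t_{b-1}$. Its service starts at time $t_b$, and $t_{b+1}$ is the first integer greater than $t_b$ by which it is complete. In a batch of span $T$, a request released in the $i$-th round of the batch has *position* $z_j=i/T\in(0,1]$.

The only fact we use about the optimum is the following form of the interval lower bound of [19].

**Lemma 4.1.** *In a batch of span $T$, the requests on node $v$ whose positions lie in an interval of length $\lambda$ have total demand at most $c_v(\lambda T+F)$.*

*Proof.* These requests are released in $\ell\le\lambda T+1$ consecutive rounds. An optimal schedule serves all of them within a window of $\ell+F-1$ rounds. ∎

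**Lemma 4.2.** *Suppose that every batch of span $T$ is served in time at most $(\sigma T+BF)/\gamma$, where $\sigma,B,\varepsilon>0$ and $\gamma\ge\sigma+\varepsilon$. Then the maximum response time is at most $(2B/\varepsilon+1)F$.*

*Proof.* Let $T^*=\lceil BF/\varepsilon\rceil$. We have $T_0=1\le T^*$. If $T_b\le T^*$, then batch $b$ takes time at most $(\sigma+\varepsilon)T^*/\gamma\le T^*$, so $T_{b+1}\le T^*$. A request in batch $b$ thus has response time at most $T_b+T_{b+1}-1\le2T^*-1\le 2BF/\varepsilon+1$. The lemma follows because $F\ge1$. ∎

### 4.1 Stable Batching

Suppose that each node gives a real *score* to each pending request on it. Lower scores are preferred, and ties are allowed. Feasible rates are *stable* if every pending request $j$ has a node $v\in e_j$ that spends its entire capacity $\gamma c_v$ on requests that it scores no higher than $j$. These may include $j$ itself. The existence of stable rates is known [2, 4], and we include a short proof.

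**Lemma 4.3.** *Stable rates exist for all scores.*

*Proof.* Let there be $m$ pending requests. At each node $v$, replace the scores by integers $\mathrm{rk}_v(j)\in[m]$ with the same order and the same ties. Fix $A>\gamma\max_vc_v$, and write $[y]_0^a$ for the point of $[0,a]$ nearest to $y$. For a vector $p\in[0,m]^n$, define
$$x_j=A\min_{v\in e_j}\,[\,p_v-\mathrm{rk}_v(j)+1\,]_0^1,\qquad \mathrm{load}_v=\sum_{j:\,v\in e_j}x_j .$$
By Brouwer's theorem, the continuous map $p_v\mapsto[\,p_v+\gamma c_v-\mathrm{load}_v\,]_0^m$ has a fixed point. At this point, $\mathrm{load}_v>\gamma c_v$ would imply $p_v=0$ and hence $\mathrm{load}_v=0$. So the rates are feasible, and in particular $x_j<A$ for all $j$.

Let $v$ attain the minimum for $j$. Then $p_v<\mathrm{rk}_v(j)\le m$, and the fixed point condition gives $\mathrm{load}_v=\gamma c_v$. Every request $j'$ on $v$ with a larger rank has $p_v-\mathrm{rk}_v(j')+1<0$, and so has rate zero. ∎

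The algorithm is specified by a function $s_a:(0,1]\to\mathbb R$ for each class $a$.

> **Algorithm 1: Stable Batching**
>
> For each batch in turn:
>
> 1. Each node $v$ gives the score $s_{h(v)}(z_j)$ to every request $j$ of the batch on $v$.
> 2. While the batch has pending requests, compute stable rates for them, and use these rates until one of them completes.

Let $S_a(z)=\{z'\in(0,1]:s_a(z')\le s_a(z)\}$. These are the positions that can delay position $z$ at a node of class $a$. We call the functions $s_a$ a *$(\sigma,B)$-ranking* for $H$ if the following holds for every edge $f$ of $H$ and every $z$: the sets $S_a(z)$ with $a\in f$ are made up of at most $B$ intervals in all, and their lengths add up to at most $\sigma$.

**Lemma 4.4.** *With a $(\sigma,B)$-ranking and augmentation $\gamma\ge\sigma+\varepsilon$, Stable Batching is $(2B/\varepsilon+1)$-competitive on $H$-instances.*

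*Proof.* Fix a request $j$ in a batch of span $T$. From the start of the batch until $j$ has received its demand, there is always a node $v\in e_j$ that serves requests with positions in $S_{h(v)}(z_j)$ at total rate $\gamma c_v$. Suppose that this set consists of $B_v$ intervals of total length $\lambda_v$. By Lemma 4.1, node $v$ can play this role for at most $(\lambda_vT+B_vF)/\gamma$ time. The classes of the nodes in $e_j$ form an edge of $H$, so the sum over $v\in e_j$ is at most $(\sigma T+BF)/\gamma$. Now apply Lemma 4.2. ∎

### 4.2 Switches and Graph Patterns

*Proof of Theorem 2(a).* Senders use $s(z)=z$, and receivers use $s(z)=-z$. The two sets for position $z$ are $(0,z]$ and $[z,1]$. This is a $(1,2)$-ranking, so Lemma 4.4 gives ratio $4/\varepsilon+1$. ∎

On a switch with unit capacities, we can break ties arbitrarily and serve a Gale–Shapley stable matching at rate $\gamma$. Part (a) therefore also holds when the scheduler must run a single matching at each moment, at speed $1+\varepsilon$.

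*Proof of Theorem 2(b).* A rational optimal fractional coloring of $H$ gives independent sets $I_1,\dots,I_p$, not necessarily distinct, such that every class lies in exactly $\alpha p$ of them. Here $\alpha=1/\chi_f(H)\le1/2$.

Divide $(0,1]$ into $p$ equal cells. Write a point of cell $i$ as $z=(i-1+y)/p$ with $y\in(0,1]$, and define
$$s_a(z)=\begin{cases}y&\text{if } a\in I_i,\\ -y&\text{otherwise.}\end{cases}$$
The set $S_a(z)$ has at most one interval in each cell. Its length is $1-\alpha(1-y)$ if $a\in I_i$, and $(1-\alpha)(1-y)$ otherwise.

At most one end of an edge of $H$ lies in $I_i$. If one end does, the two lengths add up to $1+(1-2\alpha)(1-y)$. If neither does, they add up to $2(1-\alpha)(1-y)$. Both sums are at most $2-2\alpha$, which equals $\rho(H)$ by (1). We thus have a $(\rho(H),2p)$-ranking, and Lemma 4.4 gives ratio $4p/\varepsilon+1$. ∎

For the complete graph on $q$ classes we can take $p=q$, which gives the entry in Table 1.

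### 4.3 General Patterns

*Proof of Theorem 2(c).* Write $\rho=\rho(H)$ and let $M=\lceil2k^2/\varepsilon\rceil$. Define a hypergraph $G$ on $V(H)\times\{0,\dots,M\}$. Its edges are the sets $\{(a,i_a):a\in f\}$ with $f\in E(H)$ and $\sum_{a\in f}i_a\ge M$. This hypergraph is $H$-colorable, and $\psi(a,i)=i/M$ is a fractional cover.

Consider the zero-sum game in which one player chooses a vertex $u$, and the other chooses a cover $U$ and pays $\mathbf 1[u\in U]-\rho\psi(u)$. By Lemma 2.1, every mixed strategy of the first player has a response with expected payment at most zero. The minimax theorem therefore gives a random cover $U$ with
$$\Pr[(a,i)\in U]\le\rho\, i/M\qquad\text{for all }(a,i). \tag{3}$$
By Carathéodory's theorem we may assume that its support consists of $p\le|V(H)|(M+1)+1$ covers. By (3), none of them contains a vertex $(a,0)$.

Divide $(0,1]$ into $p$ cells, one for each of these covers, with lengths equal to their probabilities. For $z$ in the cell of the cover $U$, define
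$$s_a(z)=\max\{i:(a,i)\notin U\}.$$
Fix such a $z$ and an edge $f$ of $H$. The set $\{(a,s_a(z)):a\in f\}$ is disjoint from $U$, so it is not an edge of $G$. Hence $\sum_{a\in f}s_a(z)<M$.

For $a\in f$, the set $S_a(z)$ is a union of cells, and the cover of each of these cells contains $(a,s_a(z)+1)$. By (3), its length is at most $\rho(s_a(z)+1)/M$. Summing over $a\in f$ and using $\rho\le k$, the total length is at most
$$\rho\,\frac{M+k}{M}\le\rho+\frac{k^2}{M}\le\rho+\frac\varepsilon2 .$$
We have constructed a $(\rho+\varepsilon/2,\,kp)$-ranking. Lemma 4.4, applied with $\varepsilon/2$, gives ratio $4kp/\varepsilon+1=O(k^3|V(H)|/\varepsilon^2)$. ∎

**Corollary 4.5.** *Let $k\ge2$. The non-clairvoyant augmentation threshold for splittable requests is $k/2$ if every request uses one node from each of $k$ known classes. It is $k$ if requests may use arbitrary sets of at most $k$ nodes.*

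*Proof.* The supremum of $\tau/\tau^*$ over $k$-partite $k$-uniform hypergraphs is $k/2$ [3]. The first claim follows from Theorems 1 and 2.

For the second claim, let every node use $s(z)=z$. A request then sees at most $k$ intervals, of total length at most $k$. The proof of Lemma 4.4 gives ratio $2k/\varepsilon+1$ with augmentation $k+\varepsilon$.

Conversely, the complete $k$-uniform hypergraph on $q$ vertices has $\tau=q-k+1$ and $\tau^*=q/k$. For any $\gamma<k$ and sufficiently large $q$, it is a pattern with $\rho>\gamma$, and Theorem 1 applies. ∎

### 4.4 Networks of Bounded Degree

A *link* is a set of nodes used by at least one request. When each node lies in few links, the algorithm can afford to learn the demands by serving every link slightly ahead of schedule.

**Lemma 4.6.** *Suppose that each node lies in at most $\Delta$ links, where $\Delta$ is known, and let $0<\varepsilon\le1$. There is a deterministic non-clairvoyant algorithm with augmentation $\gamma=1+\varepsilon$ and competitive ratio $O(\Delta/\varepsilon^2)$.*

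*Proof.* Let $K=\lceil2\Delta/\varepsilon\rceil$. Divide a batch of span $T$ into $K$ segments, where segment $i$ contains the positions in $((i-1)/K,i/K]$. Put $y=T/K+F$. By Lemma 4.1, a segment places demand at most $c_vy$ on node $v$. It therefore places at most $c_ey$ on link $e$, where $c_e=\min_{v\in e}c_v$.

Service offered to a link goes to its oldest pending request in the batch, and is discarded if there is none. For $i=1,\dots,K$, perform two steps.

1. *Probe.* While segment $i$ has a pending request, offer every link $e$ of the batch the rate $\gamma c_e/\Delta$.
2. *Replay.* The demands of segment $i$ are now known. Offer each link a further amount of service equal to its demand in segment $i$, at constant rates and as quickly as the capacities allow.

Each replay takes time at most $y/\gamma$. When probe $i$ begins, the replays have already offered each link its total demand in segments $1,\dots,i-1$. Once the total probing time in the batch reaches $\Delta y/\gamma$, the probes have offered link $e$ a further $c_ey$, which suffices to complete segment $i$ as well. So the total probing time never exceeds $\Delta y/\gamma$.

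The batch therefore takes time at most
$$\frac{(K+\Delta)\,y}{\gamma}\le\frac{(1+\varepsilon/2)\,T+(K+\Delta)F}{\gamma}.$$
Lemma 4.2, applied with $\varepsilon/2$, completes the proof. ∎

## 5 Discussion and Open Problems

With known demands, any augmentation above one gives a constant competitive ratio for the maximum response time of splittable flows. With unknown demands, we have shown that the threshold is the vertex cover integrality gap $\rho(H)$. Among graph patterns, it remains one exactly for the bipartite ones.

Our theorems do not cover augmentation exactly $\rho(H)$. For switches, the lower bound of [19] excludes a constant deterministic ratio at that point. We do not know whether augmentation exactly two suffices for arbitrary pairs of nodes. For arbitrary pairs and fixed $1<\gamma<2$, the best deterministic ratio lies between $\Omega(\sqrt{\log n})$ and $O(n)$ by Theorem 1 and Lemma 4.6, and it would be interesting to know whether it is polylogarithmic. Finally, Stable Batching recomputes its rates after every completion, and for hypergraph patterns we have shown only that these rates exist. We leave open whether the same thresholds can be reached in polynomial time for every pattern.
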